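# The Optimal Trade-off Between Adaptiveness and Consistency of Online Ensemble Learning Algorithms

Claude

*Autonomous unpublished manuscript*

**Summary**

An expert based learning algorithm should reach the preferred expert soon after a drift (adaptiveness) and stay with it under noise (consistency). Young, Yao and Zhang computed these two mean hitting times for three algorithms. This paper optimizes over all algorithms. Under a strong preference, the largest consistency compatible with a given adaptiveness is found exactly once the allowed delay is large enough, and it is attained by a finite-state algorithm. For every feasible delay, and also without a strong preference, the optimum is found up to constants independent of the number of experts. At equal adaptiveness, it exceeds the consistency of the weighted majority and multiple expert algorithms by a factor exponential in the number of experts.

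**KEYWORDS:** Adaptiveness and consistency, Ensemble learning, Mean hitting steps, Minimax optimality

## 1 | INTRODUCTION

The online ensemble learning algorithms considered here keep $N$ experts, follow one of them at each step, and are told only whether that expert was right. An error may be noise, or it may signal that the concept has drifted. An algorithm that reacts to every error behaves erratically, while one that ignores many errors follows an obsolete expert for a long time.

Young, Yao and Zhang [1], extending the two-expert study [2], measured these effects by mean hitting steps. Adaptiveness $t_A$ is the time needed to reach the preferred expert, and consistency $t_C$ is the time until that expert is abandoned. Let the preferred expert be right with probability $p>1/2$, and put $q=1-p$. For their version of the Weighted Majority Algorithm (WMA) they obtained $t_A=N-2+1/p$ and $t_C=1/q$. They also gave formulas for Winnow and for their Multiple Expert Algorithm (MEA), which interpolates between the two. These formulas leave open which pairs $(t_A,t_C)$ are possible at all.

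**Main Contributions** We study the largest consistency $C^*(A)$ of any algorithm whose adaptiveness, from every history, is at most $A$. Randomization and unlimited memory are allowed.

Theorem 1 gives an exact solution in the setting of [1]. If $N\ge 2+2pq/(p-q)^2$ and $A\ge (N-1)/p$, then

$$C^*(A)=1+p\,\Gamma\Big(A-\frac{N-2}{2}\Big)$$

for an explicit function $\Gamma$. The remaining $N\ge3$ are solved exactly for all large $A$. Outside these ranges, the relative error of our formula decays exponentially in $A-N$.

Theorem 2 removes the assumptions that $p>1/2$ and that the success probabilities sum to one. Suppose the other experts have success probabilities at most $r<p$, with sum $Q$. Then $A\ge N-1$ is necessary, and throughout this range

$$C^*(A)-1\asymp\frac{\min\{1,A-N+1\}}{Q}\,e^{D(A-N/2)}.$$

Here $D$ is the Kullback–Leibler divergence of Bernoulli$(r)$ from Bernoulli$(p)$, and the constants depend only on $p$ and $r$. In particular, the adaptiveness of WMA is compatible with consistency of order $e^{DN/2}$, instead of $1/q$.

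**Related Literature** The closest work is [1]. With its depth held fixed, MEA is Tsetlin's automaton [3]. Jumping to the deepest state after a success, which we do once per visit to an expert, is the device of Krinsky's automaton [4].

Deciding when to abandon a single expert is Lorden's change detection problem [5], for which Moustakides [6] proved that Page's CUSUM rule [7] is optimal. The case $N=2$ is essentially this classical problem. Our counters are CUSUM statistics, and Lemma 4 is a form of the Lorden–Moustakides bound, for which we include a proof. Touring a cycle in a random direction is standard in search games [8], and Lemma 3 is in the spirit of Kac's return time formula [9].

CUSUM has also been combined with moving from one data stream to the next, in quickest search [10] and in change detection with sampling control [11–13]; see the recent survey [14]. Those problems end with a single decision or alarm. Work on switching bandits, such as [15, 16], bounds cumulative regret. Here the algorithm never stops, every expert must remain quickly reachable from every history, and every visit to the preferred expert must be long on average. To our knowledge, the optimal trade-off for $N\ge3$ has not been determined before.

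Section 2 describes the algorithms and the problem. Section 3 analyzes the Markov chains of the new algorithm. Section 4 proves the limits for all algorithms and the two theorems. Section 5 gives numerical values, and Section 6 concludes.

## 2 | ENSEMBLE LEARNING ALGORITHMS

Throughout, $N\ge3$ and $\kappa=(N-2)/2$. At step $t$ an algorithm selects an expert $\lambda_t$, using the past and its own randomness. It then observes a success with probability $p_{\lambda_t}$ and an error otherwise.

**Assumption 1.** Fix $0<r<p<1$ and $r\le Q\le(N-1)r$. A concept with preference $\alpha$ is a vector $(p_1,\dots,p_N)$ with
$$p_\alpha=p,\qquad 0\le p_j\le r\ \ (j\ne\alpha),\qquad \sum_{j\ne\alpha}p_j=Q.$$

We write $D=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p}$. The setting of [1] is the following special case.

**Assumption 2** (*strong preference*). We have $p>1/2$ and $r=Q=q$, where $q=1-p$.

Under Assumption 2 we put $\delta=p-q$ and $\rho=p/q$, so that $D=\delta\ln\rho$.

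### 2.1 | The Probation and Reversal Algorithm

The algorithms of [1] pass through the experts in a fixed cyclic order. Algorithm 1 gives each new expert only a short probation, and it may reverse the order after leaving an expert that passed.

Its parameters are a patience $m\ge1$, an acceptance probability $\eta$, a counter with starting level $\ell$, and a nondecreasing reversal probability $\varphi\le1/2$. The counters are specified later.

**Algorithm 1** The Probation and Reversal Algorithm (PRA)

1. Set $\lambda=1$ and $\varepsilon=1$.
2. (*Probation*) Select $\lambda$ until one success or $k$ errors have occurred. Here $k\in\{\lfloor m\rfloor,\lfloor m\rfloor+1\}$ has mean $m$ and is drawn afresh at the $\lfloor m\rfloor$-th error.
3. If a success occurred, go to line 4 with probability $\eta$. In all other cases go to line 6.
4. (*Tenure*) Start the counter at $R=\ell$. While $R>0$, select $\lambda$ and update $R$. Let $H$ be the highest level reached in this tenure.
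5. With probability $\varphi(H)$, replace $\varepsilon$ by $-\varepsilon$.
6. Replace $\lambda$ by $\lambda+\varepsilon$ modulo $N$ and return to line 2.

### 2.2 | Problem Formulation

A *history* $z$ lists selections $\lambda_1,\dots,\lambda_t$ and the first $t-1$ outcomes. The outcomes are arbitrary, and each selection must have positive probability given what precedes it. We call $z$ an *entry history* if $t=1$ or $\lambda_t\ne\lambda_{t-1}$. A *run* is a maximal block of steps with the same expert.

Counting from step $t$ inclusive, let $T_\alpha$ be the number of steps before $\alpha$ is selected, and let $\tau\ge1$ be the number of steps left in the current run. The law of $T_\alpha$ does not depend on $p_\alpha$. The law of $\tau$ depends on the concept only through the success probability $x$ of the current expert, and we denote it by $P^z_x$, with expectation $E^z_x$. Define

$$t_A=\sup E^zT_\alpha,\qquad t_C=\inf_{z\text{ entry}}E^z_p\tau .$$

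The supremum is over all histories $z$, all $\alpha$, and all concepts with preference $\alpha$ that govern the outcomes from step $t$ on.

**Problem 1.** Determine $C^*(A)=\sup\{t_C: t_A\le A\}$, the supremum being over all algorithms.

**Remark 1.** For the chains analyzed in [1], $t_C$ is the consistency computed there. The adaptiveness in [1] is evaluated from an entry state only, so every upper bound on our $t_A$ also bounds that quantity.

We use all histories because a drift can occur at any time, and because entry states alone give no trade-off. Indeed, under Assumption 2, run PRA with $m=\ell=1$, $\varphi=0$ and Winnow's uncapped $\pm1$ counter. It reaches $\alpha$ from any entry state in at most $N-1+\eta q/\delta$ steps on average, yet $t_C=\infty$ for every $\eta>0$.

## 3 | MARKOV CHAIN MODELS

The state of PRA consists of $\lambda$, $\varepsilon$, and either the number of errors in the probation or the pair $(R,H)$. For a fixed concept with preference $\alpha$, the *value* of a state is the mean of $T_\alpha$ from that state. Since $E^zT_\alpha$ is an average of values, it suffices to bound values.

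Two pieces of notation are used below. For a probation state, $J$ is the set of experts from $\lambda$ up to but excluding $\alpha$, in direction $\varepsilon$, and $y_J=\sum_{j\in J}p_j$. For a tenure state with $\lambda\ne\alpha$, the other $N-2$ non-preferred experts form two arcs between $\lambda$ and $\alpha$. We call the arc ahead $J_+$ and the arc behind $J_-$, and write $y_\pm=y_{J_\pm}$.

### 3.1 | The Counter

Let Assumption 2 hold, and fix an integer $n\ge1$ and $\theta\in(0,1]$. The *$(n,\theta)$-counter* has levels $0,\dots,n$. A success moves $R$ to $\min\{R+1,n\}$. An error moves $R$ to $R-1$, except that an error at level $n$ leads to $n-2$ with probability $1-\theta$. The counter is defined when $n\ge2$ or $\theta=1$. For every pair $(n,\theta)$ put

$$d_1(x)=\frac{\theta}{1-\theta x},\qquad d_{i+1}(x)=\frac{1+x\,d_i(x)}{1-x},\qquad h_R(x)=\sum_{i=n-R+1}^{n}d_i(x). \tag{1}$$

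These functions are nondecreasing in $x\in[0,1)$. Define a continuous increasing function $\Gamma$ on $[0,\infty)$ by

$$\Gamma\Big(\frac1\delta\sum_{j\ge0}\big(1-\rho^j/s\big)_+\Big)=\frac1\delta\sum_{j\ge0}\big(s/\rho^j-1\big)_+,\qquad s\ge1 . \tag{2}$$

**Lemma 1.** Let $\sigma_i=\rho^{i-1}(1-\theta q)/(1-\theta p)$.

(a) We have $d_i(q)=(1-1/\sigma_i)/\delta$ and $d_i(p)=(\sigma_i-1)/\delta$. Hence
$$d_i(p)=\sigma_i\,d_i(q),\qquad 1+p\,d_i(p)=\sigma_i\big(1+q\,d_i(q)\big). \tag{3}$$

(b) Every $M>0$ equals $h_n(q)$ for exactly one pair $(n,\theta)$, and then $h_n(p)=\Gamma(M)$. The counter is defined if $M\ge1/p$.

(c) When the counter is defined, $h_R(x)$ is its mean hitting time from $R$ to $0$ under success probability $x$. Moreover, for $0\le y\le q$ and $1\le\ell\le n$,
$$h_n(q-y)\le(1-y)h_n(q),\qquad h_\ell(p)\ge(1-\rho^{-\ell})h_n(p).$$

*Proof.* See Appendix A.1. □

### 3.2 | PRA with Fair Reversal

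**Proposition 1.** Under Assumption 2, run PRA with the $(n,\theta)$-counter, $\ell=n$, $\eta=1$ and $\varphi=1/2$. Let $M=h_n(q)$ and
$$g(m)=\sum_{i\ge0}q^i\min\{1,(m-i)_+\}.$$
Then $t_C=g(m)[1+p\Gamma(M)]$ and

$$t_A\le\max\Big\{\frac{m(N-1)}{p^m},\ \max_{0\le y\le q}\frac{h_n(q-y)+m\kappa}{(1-y/2)^m}\Big\}. \tag{4}$$

In particular, if $m=1$ and $M\ge\kappa$, then $t_A\le\max\{(N-1)/p,\ M+\kappa\}$.

*Proof.* At expert $\alpha$, step $i+1$ of the probation takes place with probability $q^i\min\{1,(m-i)_+\}$. With probability $p$ it is followed by a tenure of mean length $\Gamma(M)$. This gives $t_C$.

Fix a concept and let $V$ be the largest value. It is finite, because the chain is finite and a long enough string of errors always leads to $\alpha$.

In any probation state, the number of further errors that would end the probation has mean at most $m$. So a probation at $j$ lasts at most $m$ more steps on average. By Jensen's inequality, it ends without a success with probability at least $(1-p_j)^m$. Stop the chain when $\alpha$ is reached or a tenure begins. Since $\prod_{j\in J}(1-p_j)\ge1-y_J$, a probation state has value at most

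$$m|J|+\big[1-(1-y_J)^m\big]V. \tag{5}$$

This is at most $m(N-1)+(1-p^m)V$.

Now take a tenure state with $p_\lambda=q-y$, so that $y_++y_-=y$. The tenure ends within $h_n(q-y)$ steps on average, and then each arc is taken with probability $1/2$. By (5) and the convexity of $(1-y)^m$, the value is at most
$$h_n(q-y)+m\kappa+\big[1-(1-y/2)^m\big]V.$$
Applying the appropriate bound to a state of value $V$ gives (4).

Finally, if $M\ge\kappa$, Lemma 1(c) gives $h_n(q-y)+\kappa\le(1-y)M+\kappa\le(1-y/2)(M+\kappa)$. □

### 3.3 | PRA with Gradual Reversal

When $A$ is close to $N$, a fair reversal after every tenure is too expensive. We let the reversal probability grow with the time that the tenure may cost. The next proposition needs only Assumption 1 and applies to any counter.

**Proposition 2.** Let $a\ge0$ be a nondecreasing function. Suppose that, under every success probability $x\le r$:

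- the mean remaining tenure from any level $R$ is at most $\min\{a(R),M(x)\}$;
- the highest level $H$ of a whole tenure satisfies $E\,a(H)\le u$.

Run PRA with $m=1$ and $\varphi(H)=\min\{1/2,\ a(H)/(N-2)\}$, and put $\omega=5\eta u$. If $Q\omega\le N-1$, then

$$t_A\le\max\Big\{N-1+Q\omega,\ \sup_{0\le x\le r}\big[M(x)+\kappa+(Q-x)\omega/2\big]\Big\}. \tag{6}$$

*Proof.* A run at $j\ne\alpha$ has mean length at most $1+p_j\eta u$, because $a(\ell)\le u$. It ends in a reversal with probability at most $p_j\eta u/(N-2)$.

Let $V$ be the largest value of a probation state. It is finite, since runs have bounded mean length and $N-1$ consecutive errors lead from any probation state to $\alpha$. Until $\alpha$ is reached or a reversal occurs, only experts of $J$ are visited, each at most once. So a probation state has value at most
$$|J|+y_J\,\eta u\Big(1+\frac V{N-2}\Big).$$
If $V>4(N-2)$, this bound and $5Q\eta u\le N-1$ give
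$$V\le N-1+\frac{(N-1)V}{4(N-2)}\le N-1+\frac V2 .$$
Then $V\le2(N-1)\le4(N-2)$, a contradiction. Hence $V\le4(N-2)$, and a probation state has value at most $|J|+y_J\omega\le N-1+Q\omega$.

Consider a tenure state $(R,H)$ with $p_\lambda=x$, and let $\psi\in[\varphi(H),1/2]$ be the probability that this tenure ends in a reversal. The mean number of steps after the tenure is at most

$$(1-\psi)(|J_+|+y_+\omega)+\psi(|J_-|+y_-\omega). \tag{7}$$

**Case 1:** $\varphi(H)=1/2$. Then (7) equals $\kappa+(Q-x)\omega/2$, which gives the second term of (6).

**Case 2:** $\varphi(H)<1/2$. The mean remaining tenure is at most $a(H)\le(N-2)\psi$, and (7) is at most $(1-\psi)(N-2)+Q\omega$. So the value is at most $N-2+Q\omega$. □

## 4 | ADAPTIVENESS AND CONSISTENCY ANALYSIS

### 4.1 | Mean Hitting Steps of an Arbitrary Algorithm

In this subsection Assumption 1 holds, and the algorithm is arbitrary with $t_A\le A<\infty$. We first show that part of the allowed delay must be reserved for searching.

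**Lemma 2.** Let $x'=(Q-r)/(N-2)$ and $\mu=\inf_{z\text{ entry}}E^z_{x'}\tau$. Then $E^z_r\tau\le A-\kappa\mu$ for every history $z$.

*Proof.* Starting from $z$, give the current expert $\beta$ success probability $r$, and give all others $x'\in[0,r]$. For each $\alpha\ne\beta$, raising $p_\alpha$ to $p$ produces a concept with preference $\alpha$ and does not change the law of $T_\alpha$. Hence $ET_\alpha\le A$ for all $\alpha\ne\beta$ under this single law.

Sort these times as $T_{(1)}<\dots<T_{(N-1)}$. Then $T_{(1)}=\tau$. After $T_{(i)}$ steps a run begins at an expert other than $\beta$. Its conditional mean length is at least $\mu$, and it ends before the next new expert is reached. Thus $ET_{(i)}\ge E^z_r\tau+(i-1)\mu$. Averaging over $i$ proves the lemma. □

Next we show that a small $A$ forces some runs to be short.

**Lemma 3.** Let $x=Q/(N-1)$ and $\xi=\inf_{z\text{ entry}}P^z_x(\tau\ge2)$. Then $A\ge(N-1)(1+\xi)$.

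*Proof.* Give every expert success probability $x$, and let $z_t$ be the history at step $t$. As in Lemma 2, $V_\alpha(z):=E^zT_\alpha\le A$ for all $\alpha$ and $z$.

For $\alpha\ne\lambda_t$ we have $E[V_\alpha(z_{t+1})\mid z_t]=V_\alpha(z_t)-1$. For $\alpha=\lambda_t$ we have $V_\alpha(z_t)=0$ and $V_\alpha(z_{t+1})\le A\,\mathbf 1\{\lambda_{t+1}\ne\lambda_t\}$. Let $Y_t=\sum_\alpha V_\alpha(z_t)$, and let $f_t$ be the probability that $z_t$ is an entry history. Then
$$EY_{t+1}-EY_t\le Af_{t+1}-(N-1).$$
Since $Y_t$ is bounded, the Cesàro means of $f_t$ have lower limit at least $(N-1)/A$. On the other hand, $1-f_{t+1}\ge\xi f_t$, so their upper limit is at most $1/(1+\xi)$. □

**Lemma 4** (cf. [5, 6]). Suppose $E^z_r\tau\le M$ for every history $z$. Then, for every history $z$:

(a) under Assumption 2, $E^z_p\tau\le\Gamma(M)$;

(b) in general, $E^z_p\tau\le Ke^{DM}$, where $K$ depends only on $p$ and $r$.

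*Proof.* See Appendix A.2. □

### 4.2 | The Exact Trade-off under a Strong Preference

Under Assumption 2, define for $A\ge N-1$

$$F(A)=\max_{1\le m\le A/\kappa}\ g(m)\big[1+p\,\Gamma(A-m\kappa)\big]. \tag{8}$$

**Lemma 5.** Suppose that some $m>1$ attains the maximum in (8).

(a) Then $N<2+2pq/\delta^2$, and $m$ is bounded in terms of $p$.

(b) If $A$ exceeds a constant depending only on $p$, then the counter with $h_n(q)=A-m\kappa$ is defined and the right side of (4) is at most $A$.

*Proof.* See Appendix A.3. □

**Theorem 1.** Let Assumption 2 hold, $N\ge3$ and $A\ge N-1$. There are constants $A_0$ and $K_0$, depending only on $p$, such that the following hold.

(a) $C^*(A)\le F(A)$.

(b) If $A\ge(N-1)/p$, then $C^*(A)\ge1+p\Gamma(A-\kappa)\ge pF(A)$. If also $N\ge2+2pq/\delta^2$, then
$$C^*(A)=F(A)=1+p\,\Gamma(A-\kappa).$$

(c) If $N<2+2pq/\delta^2$ and $A\ge A_0$, then $C^*(A)=F(A)$.

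(d) In all cases, $C^*(A)\ge\big(1-K_0\,\rho^{-\delta^2(A-N+1)/3}\big)F(A)$.

The equalities in (b) and (c) are attained by PRA with fair reversal.

*Proof.* (a) Take any algorithm with $t_A\le A$. In Lemma 2 we have $x'=0$, and that lemma gives $1\le\mu<A/\kappa$. By Lemmas 2 and 4(a), $E_p^z\tau\le\Gamma(A-\mu\kappa)$ for every history.

For an entry history $z$, let $\pi_i=P^z_0(\tau>i)$ be the probability that the run continues after $i$ initial errors. Then $0\le\pi_i\le1$ and $\sum_i\pi_i=E_0^z\tau$. Splitting the run at its first success gives
$$E^z_p\tau\le\sum_{i\ge0}\pi_iq^i\big[1+p\Gamma(A-\mu\kappa)\big]\le g(E^z_0\tau)\big[1+p\Gamma(A-\mu\kappa)\big],$$
where the second inequality holds because $q^i$ decreases. Since $g$ is continuous and increasing, the infimum over $z$ yields $t_C\le g(\mu)[1+p\Gamma(A-\mu\kappa)]\le F(A)$.

(b) Put $M=A-\kappa$. Since $A\ge(2\kappa+1)/p$, we have $M\ge\kappa+1/p$. Lemma 1(b) and Proposition 1 with $m=1$ give an algorithm with $t_A\le A$ and $t_C=1+p\Gamma(M)$. This is at least $pF(A)$ because $g\le1/p$. If $N\ge2+2pq/\delta^2$, it equals $F(A)$ by Lemma 5(a).

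(c) Here $N$ is bounded in terms of $p$, so we may take $A_0\ge(N-1)/p$. If $m=1$ attains (8), use the algorithm from (b). Otherwise use Proposition 1 with a maximizing $m$, together with Lemma 5(b).

(d) Let $B=A-N+1$. Changing the expert cyclically at every step gives $t_A=N-1$, so $C^*(A)\ge1$. Choose $K_0\ge\rho$ so large that the claimed bound is nonpositive for $B<\max\{A_0,3/\delta^2\}$. By (b) and (c), it remains to treat
$$N\ge2+2pq/\delta^2,\qquad 3/\delta^2\le B<(N-1)q/p.$$

Take the counter with $h_n(q)=M:=A-\kappa$, and note that $M\ge B>1/p$. Let $\eta=1$ and $\ell=\lfloor\delta^2B/3\rfloor\ge1$. Lemma 1(a) gives $h_R(x)\le R/\delta$ for $x\le q$. In particular $n\ge\delta M\ge\ell$.

We apply Proposition 2 with $a(R)=R/\delta$ and $M(x)=h_n(x)$. For $x\le q$, the gambler's ruin bound gives $P(H\ge\ell+i)\le\rho^{-i}$, and so
$$E\,a(H)\le\ell/\delta+q/\delta^2\le\ell/\delta^2\le B/3=:u.$$
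Thus $\omega=5B/3$ and $q\omega\le B\le N-1$. The first term in (6) is therefore at most $A$. For $x=q-y$, Lemma 1(c) bounds the second by $(1-y)M+\kappa+yB\le A$. Finally, by Lemmas 1(c) and 5(a),
$$t_C=1+p\,h_\ell(p)\ge(1-\rho^{-\ell})F(A),$$
and $\rho^{-\ell}\le\rho\cdot\rho^{-\delta^2B/3}$. □

**Remark 2.** The proof of (a) gives $E^z_p\tau\le\Gamma(A-\kappa)\le F(A)/p$ for every history. So if the infimum in $t_C$ is replaced by any average over histories, the upper bound changes by less than a factor of two.

### 4.3 | The Trade-off without a Strong Preference

**Theorem 2.** Let Assumption 1 hold and $N\ge3$. Every algorithm has $t_A\ge N-1$. There are constants $K_1,K_2>0$, depending only on $p$ and $r$, such that for every $A\ge N-1$, with $b=\min\{1,A-N+1\}$,

$$K_1\,\frac bQ\,e^{D(A-N/2)}\ \le\ C^*(A)-1\ \le\ K_2\,\frac bQ\,e^{D(A-N/2)} .$$

*Proof.* The first claim follows from Lemma 3.

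*Upper bound.* Suppose $t_A\le A$, and let $\nu=\inf_{z\text{ entry}}P^z_p(\tau\ge2)$. Let $\gamma_1$ and $\gamma_0$ be the probabilities, at $z$, of keeping the expert after a success and after an error. For $x\le p$,
$$P^z_x(\tau\ge2)=x\gamma_1+(1-x)\gamma_0\ge\frac xp\,P^z_p(\tau\ge2).$$
Lemma 3 therefore gives $Q\nu\le p(A-N+1)$. In Lemma 2 we get $\mu\ge1+x'\nu/p$, and hence
$$\kappa\mu\ge\kappa+\frac{(Q-r)\nu}{2p}\ge\frac{N-3}2+\frac{Q\nu}{2p}.$$
Applying Lemmas 2 and 4(b) at the second step of a run, we obtain
$$t_C-1\le\nu Ke^{D(A-\kappa\mu)}\le\frac{Ke^{3D/2}}{Q}\,e^{D(A-N/2)}\cdot Q\nu\,e^{-DQ\nu/(2p)}.$$
The factor $Q\nu\,e^{-DQ\nu/(2p)}$ is at most $\min\{p(A-N+1),\,2p/D\}$, which proves the upper bound.

*Lower bound.* Put $c=\ln\frac{1-r}{1-p}$, so that $c\ge D$, and let $L=D(A-N/2)-c$.

**Case 1:** $L<1$. Run PRA with $m=1$, $\varphi=0$, $\eta=rb/Q\le1$ and a tenure of exactly one step. Then $t_A\le N-1+Q\eta\le A$ and $t_C=1+prb/Q$. This suffices, since $e^{D(A-N/2)}<e^{1+c}$.

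**Case 2:** $L\ge1$. Use a real-valued counter with $\ell=1$. A success moves $R$ to $\min\{L,\,R+\ln(p/r)\}$, and an error moves it to $R-c$.

Under any success probability $x\le r$, the drift is at most $-D$ and the final level exceeds $-c$. So the mean remaining tenure is at most $a(R)=(R+c)/D$, and we may take $M(x)=a(L)=A-N/2$. Also $e^R$ is a supermartingale, so $P(H\ge1+t)\le e^{-t}$. Hence $E\,a(H)\le u:=(2+c)/D$, and $u\ge1$.

Apply Proposition 2 with $\eta=rb/(5Qu)\le1$. Then $Q\omega=rb\le b$, and
$$t_A\le\max\{N-1+b,\ A-N/2+\kappa+1/2\}\le A.$$

Under success probability $p$, $e^{-R}$ is a martingale for the uncapped walk. So from level $R$, the tenure ends before its next visit to $L$ with probability at most $e^{-R}$. The counter therefore reaches $L$ with probability at least $1-e^{-1}$, and it then spends at least $e^L$ steps at $L$ on average. Consequently
$$t_C-1\ge p\,\eta\,(1-e^{-1})\,e^{-c}\,e^{D(A-N/2)},$$
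which is the required bound. □

**Corollary 1.** For $C\ge2$, the infimum of $t_A$ over all algorithms with $t_C\ge C$ is
$$\max\Big\{N,\ \frac N2+\frac{\ln(QC)}D\Big\}+O(1),$$
where the constant depends only on $p$ and $r$.

*Proof.* Solve the two bounds of Theorem 2 for $A$, using $t_A\ge N-1$ and the fact that $b=1$ for $A\ge N$. □

### 4.4 | Comparison with WMA, Winnow and MEA

Let Assumption 2 hold. As in the formulas of [1], we hold the depth $n$ of MEA fixed. MEA then runs the $(n,1)$-counter from level $1$ at each expert in cyclic order. WMA is the case $n=1$, and Winnow is the limit $n\to\infty$.

The consistency of MEA is $d_n(p)=(\rho^n-1)/\delta$, which is formula (26) of [1]. Starting at level $n$ of the expert that follows $\alpha$, and giving that expert probability $q$, shows that
$$t_A\ge A_n:=h_n(q)+N-2.$$
Thus Winnow has $t_A=\infty$, in agreement with its growing delay in the simulations of [1].

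**Corollary 2.** There is $K_3>0$, depending only on $p$, such that $C^*(A_n)\ge K_3\,e^{DN/2}\,d_n(p)$ for all $n\ge1$ and $N\ge3$.

*Proof.* Lemma 1(a) gives $\delta h_n(q)\ge n-q/\delta$, so $d_n(p)\le\delta^{-1}\rho^{q/\delta}e^{Dh_n(q)}$. Also $A_n-N+1\ge q/p$. Now apply Theorem 2. □

**Remark 3.** With $m=\theta=1$, PRA with fair reversal does not use the value of $p$. By Theorem 1(b), this one algorithm attains $C^*(h_n(q)+\kappa)$ simultaneously for all $p$ satisfying $N\ge2+2pq/\delta^2$ and $h_n(q)+\kappa\ge(N-1)/p$.

## 5 | NUMERICAL RESULTS

Table 1 evaluates the formulas at $p=0.7$, the value used in the simulations of [1]. Here the condition $N\ge2+2pq/\delta^2$ holds for all $N\ge5$. Each PRA entry has $m=\theta=1$ and is exactly optimal by Remark 3. In every row PRA is both more adaptive and more consistent than MEA.

**TABLE 1** Rounded values for MEA and PRA at $p=0.7$

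| $N$ | MEA $n$ | MEA $A_n$ | MEA $t_C$ | PRA $n$ | PRA $t_A$ | PRA $t_C$ |
|---|---|---|---|---|---|---|
| 7 | 6 | 18.1366 | 401 | 7 | 18.1300 | 1,139 |
| 22 | 6 | 33.1366 | 401 | 10 | 33.1254 | 14,631 |
| 52 | 10 | 73.1254 | 11,957 | 20 | 73.1250 | $7.0\times10^7$ |

## 6 | CONCLUSION AND FUTURE WORK

We have determined the best consistency at every feasible adaptiveness up to constant factors, and exactly in the ranges of Theorem 1(b) and (c). A short probation and a random reversal suffice to reach the optimum.

The exact value remains open for $N-1<A<(N-1)/p$, and for $A<A_0$ when $N<2+2pq/\delta^2$. There we have only the bounds of Theorems 1 and 2. Finding sharp constants without a strong preference is also left for future work.

## APPENDIX

## A PROOFS OF LEMMAS

### A.1 Proof for Lemma 1

(a) The case $i=1$ is a direct computation. If the formulas hold for $i$, then
$$1+q\,d_i(q)=\frac{p-q/\sigma_i}{\delta},\qquad 1+p\,d_i(p)=\frac{p\sigma_i-q}{\delta}.$$
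This gives (3). Dividing by $p$ and by $q$, respectively, gives the formulas for $i+1$.

(b) As $\theta$ increases through $(0,1]$, the number $s=\sigma_n$ increases through $(\rho^{n-1},\rho^n]$. Since $\sigma_{n-j}=s/\rho^j$, the argument of $\Gamma$ in (2) is $h_n(q)$ and the right side is $h_n(p)$. The argument increases continuously from $0$ to $\infty$ with $s$, and it equals $1/p$ at $(n,\theta)=(1,1)$.

(c) For $n=1$ we have $h_1(x)=1/(1-x)$, which is the mean hitting time. For $n\ge2$, the first-step equation at a level $1\le R<n$ reads $(1-x)d_{n-R+1}=1+xd_{n-R}$. At level $n$ it reads $(1-x)[d_1+(1-\theta)d_2]=1$. Both follow from (1). They also give
$$(1-x)h_n(x)=1+\theta\big(1+xd_1(x)\big)+\sum_{i=2}^{n-1}\big(1+xd_i(x)\big).$$
So in all cases $(1-x)h_n(x)$ is nondecreasing. Since $p+y\le1$,
$$h_n(q-y)\le\frac p{p+y}\,h_n(q)\le(1-y)h_n(q).$$
Finally, $d_{i+1}(p)\ge\rho\,d_i(p)$ implies $h_n(p)-h_\ell(p)=\sum_{i\le n-\ell}d_i(p)\le\rho^{-\ell}h_n(p)$. □

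### A.2 Proof for Lemma 4

(a) Choose $(n,\theta)$ with $h_n(q)=M$. Let $\Phi$ be the piecewise linear function on $[0,M]$ through the points $(h_R(q),h_R(p))$ for $0\le R\le n$. By (3), its slopes from left to right are $\sigma_n,\dots,\sigma_1$, each $\rho$ times the next. Thus $\Phi$ is concave and increasing, with $\Phi(0)=0$ and $\Phi(M)=\Gamma(M)$.

We claim that if $v^+,v^-\in[0,M]$ and $v=1+qv^++pv^-\le M$, then

$$1+p\,\Phi(v^+)+q\,\Phi(v^-)\le\Phi(v). \tag{A1}$$

Let $[v_0,v_1]$ be a linear piece containing $v$. For some $i$ it has slope $\sigma_i$, length $d_i(q)$ and rise $d_i(p)$. The number $\sigma_i/\rho$ is a supergradient of $\Phi$ at $v_1$, and $\rho\sigma_i$ is a supergradient at $v_0$. So the left side of (A1) is at most
$$1+p\Phi(v_1)+q\Phi(v_0)+\sigma_i\big[q(v^+-v_1)+p(v^--v_0)\big].$$
This expression equals
$$\Phi(v_0)+\sigma_i(v-v_0)+\big[1+pd_i(p)\big]-\sigma_i\big[1+qd_i(q)\big],$$
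which is $\Phi(v)$ by (3).

For a history $z$, let $\gamma_1,\gamma_0$ be the probabilities of keeping the expert after a success and after an error, and let $z1,z0$ be the resulting histories. Put $v(z)=E^z_q\tau$ and $c_k(z)=E^z_p\min\{\tau,k\}$. Omitting terms with zero coefficient, we have
$$v(z)=1+q\gamma_1v(z1)+p\gamma_0v(z0),\qquad c_{k+1}(z)=1+p\gamma_1c_k(z1)+q\gamma_0c_k(z0).$$
Now $c_0=0$, and concavity gives $\gamma\Phi(v)\le\Phi(\gamma v)$ for $\gamma\in[0,1]$. Induction using (A1) yields $c_k(z)\le\Phi(v(z))\le\Gamma(M)$ for all $k$ and $z$. Let $k\to\infty$.

(b) The first step is the change of measure used by Moustakides [6]. Start from $z$, and let $\mathcal F_k$ be generated by the next $k$ outcomes and the selections that follow them. By truncation and monotone convergence we may assume that $\tau$ is bounded. Truncation preserves the inequality $E_r[(\tau-k)_+\mid\mathcal F_k]\le M\,\mathbf 1\{\tau>k\}$.

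Let $\Lambda_k=r/p$ if outcome $k$ is a success, and $\Lambda_k=(1-r)/(1-p)$ otherwise. Set $W_0=0$ and
$$\Delta_k=(1-W_k)_+,\qquad U_k=W_k+\Delta_k,\qquad W_{k+1}=U_k\Lambda_{k+1}.$$
Put $Z=E_p\sum_{k<\tau}\Delta_k\ge1$. Since $U_t=\sum_{k\le t}\Delta_k\Lambda_{k+1}\cdots\Lambda_t$, we have
$$E_p\sum_{t<\tau}U_t=\sum_kE_p\big[\Delta_k\,E_r[(\tau-k)_+\mid\mathcal F_k]\big]\le MZ.$$

The identity $E_p[W_{k+1}\mid\mathcal F_k]=W_k+\Delta_k$ gives $E_pW_\tau=Z$. For $f(w)=w\ln w$, with $f(0)=0$,
$$E_p[f(W_{k+1})\mid\mathcal F_k]=f(U_k)+DU_k\le f(W_k)+\Delta_k+DU_k.$$
By Jensen's inequality, $Z\ln Z\le E_pf(W_\tau)\le Z+DMZ$. Hence $Z\le e^{DM+1}$.

For $k\ge1$ we have $W_k\ge r/p$, so
$$\ln U_k-\ln U_{k-1}=\ln\Lambda_k+(-\ln W_k)_+\le\ln\Lambda_k+(p/r)\Delta_k.$$
Let $D'=-E_p\ln\Lambda_1>0$. Summing up to $\tau$, and using Wald's identity and $\Delta_\tau\le\Delta_0$, gives
$$0\le E_p\ln U_\tau\le-D'E_p\tau+(p/r)Z.$$
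The claim follows with $K=ep/(rD')$. □

### A.3 Proof for Lemma 5

(a) For $\rho^{n-1}<s<\rho^n$, differentiating (2) gives $\Gamma'=s^2\rho^{1-n}\ge s$. Since $s\rho^{-j}-1\le(s-1)\rho^{-j}$, we also have $\Gamma\le(s-1)p/\delta^2$. As $\delta\le p$, it follows that $1/p+\Gamma\le sp/\delta^2$. Thus $\ln(1+p\Gamma)$ has derivative at least $\delta^2/p$, apart from isolated points.

Let $m\in(j,j+1]$ with $j\ge1$ an integer. On $(j,m)$, apart from isolated points, the logarithm of the objective in (8) has derivative less than $q^j/g(j)-\kappa\delta^2/p$. Because $m$ is a maximizer,

$$\kappa\delta^2<p\,q^j/g(j). \tag{A2}$$

The right side is at most $pq$, so $N<2+2pq/\delta^2$. Since $\kappa\ge1/2$, (A2) also bounds $j$ in terms of $p$.

(b) We first show that

$$\delta<(1-q/2)^{j+1}. \tag{A3}$$

For $j=1$ this follows from $\delta=1-2q$. For $j\ge2$, (A2) together with $pq\le1/4$ and $q<1/2$ gives
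$$\delta^2<\frac{2pq^j}{1+q}\le\frac23\,2^{-j}<\Big(\frac9{16}\Big)^{j+1}\le(1-q/2)^{2j+2}.$$

The function $G(y)=m\ln(1-y/2)+\ln(1+2y/\delta)$ is concave, with $G(0)=0$. By (A3),
$$G(q)\ge\ln\big[(1-q/2)^{j+1}/\delta\big]>0.$$
Only finitely many $j$ can occur for a given $p$. Hence $G(y)\ge c_1y$ on $[0,q]$, where $c_1>0$ depends only on $p$.

Solving the recursion (1) for $0\le x\le q$ gives
$$h_n(x)=\frac n{1-2x}+w(x),\qquad w(x)=\Big(d_1(x)-\frac1{1-2x}\Big)\sum_{i=0}^{n-1}\Big(\frac x{1-x}\Big)^i.$$
Since $x/(1-x)\le1/\rho<1$, both $w$ and $w'$ are bounded on $[0,q]$ in terms of $p$ alone. By (a), so are $m$ and $\kappa$. Therefore
$$(1-y/2)^m\big[h_n(q)+m\kappa\big]-\big[h_n(q-y)+m\kappa\big]=n\,\frac{e^{G(y)}-1}{\delta+2y}+\chi(y),$$
where $\chi(0)=0$ and $|\chi'|\le c_2$ for a constant $c_2$ depending only on $p$. As $\delta+2y\le1$, the right side is at least $(nc_1-c_2)y$.

Finally, $n\ge\delta h_n(q)=\delta(A-m\kappa)$. So once $A$ is large in terms of $p$, we have $n\ge\max\{2,c_2/c_1\}$. The counter is then defined, and the second term of (4) is at most $h_n(q)+m\kappa=A$. The first term is bounded in terms of $p$ by (a), so it too is at most $A$ for large $A$. □

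## References

1. Young C, Yao N, Zhang F. Adaptiveness and consistency of a class of online ensemble learning algorithms. *International Journal of Robust and Nonlinear Control* 2021; 31(6): 2018–2043.
2. Young C, Khan A, Zhang F. Adaptiveness and consistency of expert based learning algorithms selecting reactions to human movements. In: American Control Conference; 2017: 1530–1535.
3. Tsetlin ML. *Automaton Theory and Modeling of Biological Systems*. Academic Press; 1973.
4. Narendra KS, Thathachar MAL. *Learning Automata: An Introduction*. Prentice Hall; 1989.
5. Lorden G. Procedures for reacting to a change in distribution. *Annals of Mathematical Statistics* 1971; 42(6): 1897–1908.
6. Moustakides GV. Optimal stopping times for detecting changes in distributions. *Annals of Statistics* 1986; 14(4): 1379–1387.
7. Page ES. Continuous inspection schemes. *Biometrika* 1954; 41: 100–115.
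8. Alpern S, Gal S. *The Theory of Search Games and Rendezvous*. Kluwer; 2003.
9. Kac M. On the notion of recurrence in discrete stochastic processes. *Bulletin of the American Mathematical Society* 1947; 53: 1002–1010.
10. Lai L, Poor HV, Xin Y, Georgiadis G. Quickest search over multiple sequences. *IEEE Transactions on Information Theory* 2011; 57(8): 5375–5386.
11. Xu Q, Mei Y, Moustakides GV. Optimum multi-stream sequential change-point detection with sampling control. *IEEE Transactions on Information Theory* 2021; 67(11): 7627–7636.
12. Gopalan A, Saligrama V, Lakshminarayanan B. Bandit quickest changepoint detection. arXiv:2107.10492; 2021.
13. Veeravalli VV, Fellouris G, Moustakides GV. Quickest change detection with controlled sensing. arXiv:2310.17223; 2023.
14. Halme T, Koivunen V. Multi-stream quickest change detection: Foundations and recent advances. arXiv:2604.18008; 2026.
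15. Garivier A, Moulines E. On upper-confidence bound policies for non-stationary bandit problems. arXiv:0805.3415; 2008.
16. Liu F, Lee J, Shroff N. A change-detection based framework for piecewise-stationary multi-armed bandit problem. arXiv:1711.03539; 2017.
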